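# No-regret release under continual observation: an exact characterization for positive finite-alphabet sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A time-series that is correlated with private data can be randomized either online, one sample at a time, or in a batch. Erdogdu and Fawaz stated that a Hidden Markov Model (HMM) suffices for the online scheme to match the batch optimum. Among finite-alphabet sources in which every sequence has positive probability, we determine exactly those for which the two optima agree at all privacy levels and for all separable, possibly time-dependent, distortions. First, under directed information leakage, we obtain a conditional independence condition that covers the HMM and also private processes with arbitrary memory. Second, under mutual information leakage, we obtain a stricter condition, which requires the laws of the samples given the private sequence to be independent random variables. In particular, the earlier HMM statement is false for this metric, and we give an explicit counterexample. Both conditions remain sufficient without positivity. Third, under either condition, we compute the regret of the sequential scheme, with ties resolved towards least leakage, for arbitrary privacy levels.**

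## I. Introduction

A smart meter or a wearable sensor reports each reading as it is taken. If the readings reveal something that the user wants to hide, each must be randomized before the later ones are known. A batch scheme sees the whole sequence and can only do better. The question is when this advantage disappears.

Erdogdu and Fawaz [1] posed this question with a bound on the cumulative leakage at every time. Their main result [1, Theorem III.4] concerns an HMM, with leakage measured by mutual or directed information. It asserts that a suitable choice of online privacy levels removes the regret. It also asserts that the original levels do so when the model is stationary and the increments of the levels are non-decreasing. They left the regret for other increments open.

**Contributions:** We replace the HMM assumption by one condition for each metric (Theorem III.1). Each is sufficient for every finite-alphabet source. Each is also necessary for positive sources, if no regret is required for all separable, possibly time-dependent, distortions. The converse holds against every online mapping, not only those produced by the algorithm of [1].

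For directed information, the condition extends the result of [1] to private processes with arbitrary memory. For mutual information, it corrects that result. For example, a positive HMM whose states have distinct emission laws is free of regret only if its states are independent. Finally, under either condition we give the exact regret for arbitrary increments (Theorem III.2).

**Related Work:** The framework of [1] builds on the static model of [2]. The result closest in form to ours is due to Wang, Basciftci and Ishwar [3]. For a single release, they show that access to the private data is unnecessary for all distortion measures exactly when common information equals mutual information. Our question concerns access to the future. Liu and Wang [4] prove that separate privatization is optimal for certain sources with independent components, which is related to our sufficiency argument. Directed information is used as a privacy objective in [5], and sequential releases under collusion are studied in [6].

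When the useful and private data coincide, the mutual information problem is one of nonanticipative rate-distortion theory [7]. Gaps between causal and noncausal reproduction are known there for particular Markov sources [8], [9]. Our counterexample is of this kind and uses Gray's backward channel [10]. The budget allocation in Theorem III.2 is familiar from energy-harvesting communication [11]. The main new ingredients are the two converses. We know of no earlier necessary and sufficient condition for either metric.

## II. A general framework for time-series data

We write $[T]=\{1,\dots,T\}$, $X^t=(X_1,\dots,X_t)$ and $X_\tau^T=(X_\tau,\dots,X_T)$. Logarithms are natural unless stated otherwise.

### A. Setting

A *source* is a law $P$ of private data $S^T$ and useful data $X^T$, with $S_t$ and $X_t$ in finite alphabets $\mathcal S_t$ and $\mathcal X_t$. It is *positive* if $P(s^T,x^T)>0$ for all sequences. A *privacy mapping* is a kernel $W(y^T|s^T,x^T)$ that generates the released series $Y^T$, denoted $\hat X^T$ in [1]. It is *online* if

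$$W(y^T|s^T,x^T)=\prod_{t=1}^T W_t(y_t|y^{t-1},s^t,x^t).$$

### B. Privacy and distortion metrics

The leakage up to time $t$ is either the mutual or the directed information:

$$J_t=I(Y^t;S^t)\qquad\text{or}\qquad J_t=\sum_{\tau\le t}I(Y^\tau;S_\tau|S^{\tau-1}).$$

Both are non-decreasing in $t$. We may therefore take the privacy levels to satisfy $0=\epsilon_0\le\epsilon_1\le\dots\le\epsilon_T$.

A *distortion* consists of finite output alphabets $\mathcal Y_t$ and functions $d_t:\mathcal X_t\times\mathcal Y_t\to[0,\infty)$. We set $D(W)=\sum_t\mathbb E\,d_t(X_t,Y_t)$, omitting the factor $1/T$. If the alphabets are time-stamped, the $d_t$ form a single function, as in [1].

### C. Batch and online schemes

**Batch scheme:** Minimize $D(W)$ over all mappings with $J_t\le\epsilon_t$ for every $t$. The optimal value is $B(\epsilon^T)$.

**Sequential scheme** [1, Algorithm 2]**:** Given levels $\epsilon'_t$, choose $W_1,W_2,\dots$ in turn, with $W_t$ minimizing $\mathbb E\,d_t(X_t,Y_t)$ subject to $J_t\le\epsilon'_t$. Any online mapping obtained in this way is a *run*.

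**Definition 1.** *The* regret *of an online mapping $W$ that meets the levels $\epsilon^T$ is $D(W)-B(\epsilon^T)$.*

## III. Analysis of the batch and online schemes

### A. Two conditions on the source

**Definition 2.** *A source satisfies* Condition Dir *if, for each $t$ and each $s^{t-1}$ of positive probability, at least one of the following holds given $S^{t-1}=s^{t-1}$:*

- *(D1) $(S_t,X_t)$ is independent of $X^{t-1}$;*
- *(D2) $S_t$ is independent of $X^t$.*

For the second condition, define the *emission law* $U_t=P(X_t=\cdot\,|S^T)$. This is a random probability vector, determined by $S^T$. Let $R$ be the set of times at which $U_t$ is not constant.

**Definition 3.** *A source satisfies* Condition Mut *if:*

- *(M1) each $U_t$ is a function of $S^t$;*
- *(M2) $P(x^T|s^T)=P\big((x_t)_{t\notin R}\big)\prod_{t\in R}U_t(x_t)$;*
- *(M3) $U_1,\dots,U_T$ are mutually independent.*

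### B. Characterization of the sources with no regret

**Theorem III.1.** *Fix a finite-alphabet source and one of the two metrics. Consider the following statements.*

*(a) The source satisfies Condition Dir (for directed information) or Condition Mut (for mutual information).*

*(b) For every distortion and all levels $\epsilon^T$, there are levels $\epsilon'_t\le\epsilon_t$ at which some run of the sequential scheme has no regret with respect to $\epsilon^T$.*

*(c) For every distortion and all constant levels $\epsilon_1=\dots=\epsilon_T$, some online mapping meets the levels with no regret.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c). If the source is positive, the three statements are equivalent.*

Theorem III.1 (proof in appendix) shows that, for a positive source, the sequential scheme with adjusted levels is free of regret for all distortions as soon as any online method is.

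Positivity cannot be dropped from the converse. Let $S_1$ be constant and let $X_1=S_2=X_2$ be a fair bit. Every mapping can then be implemented online, but both conditions fail.

### C. Regret for arbitrary privacy levels

Define the *one-step leakage* as $\ell_t=I(Y_t;S_t|S^{t-1})$ under directed information and as $\ell_t=I(Y_t;U_t)$ under mutual information. Let

$$h_t(\delta)=\min\{\mathbb E\,d_t(X_t,Y_t):\ \ell_t\le\delta\},$$

where the minimum is over kernels $p(y_t|s^t,x_t)$ or $p(y_t|u_t,x_t)$, respectively. Since $\ell_t$ is convex in the kernel, $h_t$ is convex and non-increasing. Let $\bar\delta_t$ be its least minimizer, and define recursively

$$g_t=\min\Big\{\bar\delta_t,\ \epsilon_t-\sum_{\tau<t}g_\tau\Big\}.$$

Finally, let $\breve\delta_1\le\dots\le\breve\delta_T$ be the increments of the greatest convex minorant of $(\epsilon_t)_{t=0}^T$.

**Theorem III.2.** *Assume statement (a) of Theorem III.1.*

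*1) The batch optimum is*

$$B(\epsilon^T)=\min\Big\{\sum_t h_t(\delta_t):\ \delta_t\ge0,\ \sum_{\tau\le t}\delta_\tau\le\epsilon_t\ \ \forall t\Big\}.\tag{1}$$

*2) At the levels $\epsilon^T$, the sequential scheme has a run of distortion $\sum_t h_t(g_t)$. At each step, this run leaks the least among all minimizers.*

*3) If $h_t=h$ for all $t$, the regret of this run is*

$$\sum_{t=1}^T\big[h(g_t)-h(\breve\delta_t)\big].$$

*It is zero if $(g_t)$ is non-decreasing. If $h$ is strictly convex up to its least minimizer, it is zero only in that case.*

When $h_t=h$, non-decreasing increments $\epsilon_t-\epsilon_{t-1}$ give a non-decreasing $(g_t)$. Part 3 thus contains the case considered in [1] and covers all other increments.

## IV. Consequences for Hidden Markov Models

In the HMM of [1], $S^T$ is a Markov chain and $P(x^T|s^T)=\prod_tP(x_t|s_{t-1},s_t)$. Here we take $S_0$ to be fixed. Such a source satisfies (D1), (M1) and (M2), with $U_t=P(X_t=\cdot\,|S_{t-1},S_t)$. Theorem III.1 gives the following.

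**Corollary IV.1.** *Under directed information, every finite-alphabet HMM satisfies (b). Under mutual information, a positive HMM satisfies (b) if and only if its emission laws $U_1,\dots,U_T$ are independent. If $X_t$ is emitted from $S_t$ alone and distinct states have distinct emission laws, this means that $S_1,\dots,S_T$ are independent.*

The Markov property plays no role in (D1). The private process can be arbitrary, and each sample can be emitted independently from the whole private past.

Condition Mut also allows some memory. It holds if $S_t=S_{t-1}\oplus Z_t$ with independent bits $Z_t$, and $X_t$ is a memoryless noisy reading of the switching event $Z_t$. It fails if $X_t$ is an informative noisy reading of a correlated state $S_t$.

The next example meets every hypothesis of both parts of [1, Theorem III.4], and uses a fixed distortion.

**Proposition IV.2.** *Let $T=2$, and let $X_t=S_t$ be the stationary binary symmetric Markov chain with crossover probability $0.4$. Use Hamming distortion and mutual information in bits. Let $\epsilon_t=t\,(1-H_b(0.1))$, where $H_b$ is the binary entropy. Then the least regret of an online mapping that meets these levels is positive.*

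*Proof:* Put $p_1=0.1$, and define $p_2\in(0,p_1)$ by $H_b(p_2)=H_b(0.1)+H_b(0.4)-1$. Let $N_t=S_t\oplus Y_t$ and $e_t=\Pr(N_t=1)$. The two constraints give

$$H_b(e_1)\ge H(S_1|Y_1)\ge H_b(p_1),$$
$$H_b(e_1)+H_b(e_2)\ge H(N^2|Y^2)\ge H_b(p_1)+H_b(p_2).$$

Thus $e_1\ge p_1$. Bound $H_b(e_t)$ by the tangent at $p_t$, and use $0<H_b'(p_1)<H_b'(p_2)$. This gives $e_1+e_2\ge p_1+p_2$. Equality requires that $e_t=p_t$ and that $N_1$, $N_2$ and $Y^2$ be independent.

Equality is attainable. Take these three variables independent, with $Y^2$ a stationary symmetric chain whose crossover probability $\rho$ satisfies $(1-2\rho)(1-2p_1)(1-2p_2)=0.2$.

Let $Z=S_1\oplus S_2=N_1\oplus(Y_1\oplus Y_2\oplus N_2)$. By the independence just shown, every batch optimum has $\mathbb E(-1)^{Z\oplus N_1}=0.2/0.8$. Under an online mapping, $Z$ is independent of $N_1$, so $e_1=p_1$ gives $\mathbb E(-1)^{Z\oplus N_1}=0.2\times0.8$. Hence no online mapping is optimal. The feasible online mappings form a compact set, which completes the proof. ∎

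The proof in [1] treats its inequality (17), namely $I(Y^t;S^t)\ge\sum_{\tau\le t} I(Y_\tau;S_\tau|S_{\tau-1})$, as tight for product mappings. In general it is not, because $Y_\tau$ also carries information about $S_{\tau-1}$.

## V. Conclusion

For positive finite-alphabet sources, we have identified exactly when online release matches batch release for all separable distortions. The answer differs between the two leakage metrics. Under either condition, the batch problem reduces to a budget allocation, and the regret for arbitrary levels is explicit. Our converses establish a positive regret for some distortion but do not estimate its size. A characterization for sources with zeros remains open.

## Appendix A: Proofs

The sufficiency results rest on one decomposition. Its first part follows the approach of [1].

**Lemma A.1** (Decomposition)**.** *Assume (a). Every mapping satisfies $J_t\ge\sum_{\tau\le t}\ell_\tau$ and $\mathbb E\,d_t\ge h_t(\ell_t)$. For any $\delta_t\in[0,\bar\delta_t]$, there is an online mapping with $\ell_t=\delta_t$, $\mathbb E\,d_t=h_t(\delta_t)$ and $J_t=\sum_{\tau\le t}\delta_\tau$ for all $t$.*

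*Proof:* The distortion bound is the definition of $h_t$. The leakage bound is immediate for directed information. For mutual information, (M1) and (M3) give $I(Y^t;S^t)\ge I(Y^t;U^t)\ge\sum_{\tau\le t}I(Y_\tau;U_\tau)$.

Now apply kernels attaining $h_t(\delta_t)$, with independent randomness at each time. Since $h_t$ is strictly decreasing on $[0,\bar\delta_t]$, any such kernel has $\ell_t=\delta_t$.

For directed information, choose the kernel so that, on histories satisfying (D2), it outputs a minimizer of $d_t(X_t,\cdot)$ that depends on $X_t$ alone. This increases neither the distortion nor $\ell_t$. The output $Y^{t-1}$ is generated from $(S^{t-1},X^{t-1})$. On a history satisfying (D2), we therefore have $I(Y^t;S_t|s^{t-1})=0$. On one satisfying (D1), $Y^{t-1}$ is independent of $(S_t,Y_t)$. In both cases $I(Y^t;S_t|s^{t-1})=I(Y_t;S_t|s^{t-1})$.

For mutual information, the mapping is online by (M1). By (M2), the law of $Y^t$ given $S^T$ depends only on $U^t$. By (M2) and (M3), the pairs $(U_\tau,Y_\tau)$ for $\tau\in R$ and the block $(Y_\tau)_{\tau\notin R}$ are mutually independent. Hence $J_t=I(Y^t;U^t)=\sum_{\tau\le t}\ell_\tau$. ∎

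### A. Proof of Theorem III.2 and of sufficiency in Theorem III.1

Part 1 follows from Lemma A.1, since in (1) we may restrict to $\delta_t\le\bar\delta_t$.

For part 2, use the mapping of Lemma A.1 with $\delta_t=g_t$. Given its first $t-1$ steps, every feasible $W_t$ has $\ell_t\le\epsilon_t-\sum_{\tau<t}g_\tau$. Its distortion is thus at least $h_t(g_t)$, and attaining this value requires $\ell_t\ge g_t$. This proves part 2.

For part 3, assume $\bar\delta>0$, as otherwise $h$ is constant. Let $(a_t)$ be a non-decreasing feasible point of (1) with the following property: the constraint at $t$ is tight whenever $a_t<\bar\delta$ and either $t=T$ or $a_t<a_{t+1}$. The sequence $(\breve\delta_t)$ is of this kind, and so is $(g_t)$ if it is non-decreasing.

Indices with $a_t=0$ have $\epsilon_t=0$ and can be discarded. For the others, choose a subgradient $-\lambda_t$ of $h$ at $a_t$ that depends only on $a_t$, with $\lambda_t=0$ if $a_t\ge\bar\delta$. Put $\lambda_{T+1}=0$. Then $(\lambda_t)$ is non-increasing and drops only at tight constraints. Every feasible $(\delta_t)$ therefore satisfies

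$$\sum_t[h(\delta_t)-h(a_t)]\ge\sum_t(\lambda_t-\lambda_{t+1})\sum_{\tau\le t}(a_\tau-\delta_\tau)\ge0.$$

This gives the formula and the case of zero regret. If $g_t>g_{t+1}$, replacing both by their average is feasible, and is strictly better under strict convexity.

To prove (a) $\Rightarrow$ (b), take a minimizer of (1) with $\delta_t\le\bar\delta_t$, and apply part 2 at the levels $\epsilon'_t=\sum_{\tau\le t}\delta_\tau$. The implication (b) $\Rightarrow$ (c) is immediate. ∎

### B. Optimality conditions

From now on the source is positive. We write $S=S^T$, and $s$ for its values.

We allow distortions with values in $(-\infty,\infty]$, provided that each input symbol and each output symbol occurs in some pair of finite cost. A time $t$ is *pinned to $f$* if $Y_t=f(X_t)$ has cost zero and all other outputs have infinite cost. It is *copied* if $f$ is the identity, and *silent* if $f$ is constant. A *minimizer* is a mapping that minimizes $D+J_T$ among all mappings.

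**Lemma A.2.** *Statement (c) implies the following property.*

*(L) For every such distortion, some minimizer is online.*

*Proof:* For finite costs, add constants to make them non-negative. Take a minimizer $W$ and apply (c) with all levels equal to $J_T(W)$. The resulting online mapping is also a minimizer.

In general, replace the infinite costs by $K$ and let $K\to\infty$. The online mappings form a compact set. Any limit point of the online minimizers gives probability zero to infinite costs and is a minimizer. ∎

A *decoder* is a kernel $r(s|y^T)$ in the case of mutual information. For directed information, it is a family of kernels $r_t(s_t|s^{t-1},y^t)$, and we set $r(s|y^T)=\prod_tr_t$. Define

$$\Phi_r(y^T;s,x^T)=\sum_td_t(x_t,y_t)+\log r(s|y^T),\qquad G(r)=\mathbb E\min_{y^T}\Phi_r(y^T;S,X^T),$$

where the minimum is over outputs of finite cost.

**Lemma A.3** (Duality)**.** *We have $\min_W(D+J_T)=H(S)+\max_rG(r)$. Every maximizing decoder is strictly positive. A pair $(W,r)$ consists of a minimizer and a maximizer if and only if:*

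- *(K1) $W(\cdot|s,x^T)$ is supported on minimizers of $\Phi_r(\cdot\,;s,x^T)$;*
- *(K2) $r$, or each $r_t$, equals the corresponding posterior under $W$ wherever that posterior is defined.*

*Proof:* By Gibbs' inequality, $D+J_T=H(S)+\max_r\mathbb E\,\Phi_r$, and the maximum is attained exactly under (K2). On mappings of finite cost, $\mathbb E\,\Phi_r$ is linear in $W$. It is concave in the kernels of the decoder.

Restrict all decoder entries to be at least $\xi>0$ and apply the minimax theorem [12]. Mixing with uniform kernels shows that this restriction changes the maximum by an amount that vanishes as $\xi\to0$, uniformly in $W$. This proves the identity. Conditions (K1) and (K2) are the saddle-point conditions. Finally, a zero entry of $r$ gives $G(r)=-\infty$, because the source is positive. ∎

Under mutual information, positivity of $r$ and (K2) imply:

- *(K3) An output that a minimizer uses with positive probability is used with positive probability under every $s$.*

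### C. Proof of necessity for directed information

Assume (L). We first show that, for every $t$ and every function $f$ on $\mathcal X_t$,

$$P\big(s_t\,|\,s^{t-1},x^{t-1},f(x_t)\big)\ \text{does not depend on }x^{t-1}.\tag{2}$$

Suppose not. Then there are a history $\bar s^{t-1}$, a value of $f$, and two sequences $x^{t-1}$ that differ at a single time $\tau$, for which the two laws of $S_t$ differ. Call the two symbols at time $\tau$ zero and one.

Copy all times before $t$ except $\tau$, pin time $t$ to $f$, and silence the later times. At time $\tau$, keeping a symbol costs nothing, exchanging $0$ and $1$ costs $w>0$, and every other change has infinite cost. Let $W$ be an online minimizer and $r$ a maximizing decoder.

Fix $s^{\tau-1}=\bar s^{\tau-1}$, and fix the outputs other than $y_\tau$ at the values chosen above. For $v\ge\tau$, put

$$L_v(s^v)=\log\frac{r_v(s_v|s^{v-1},y^v)\big|_{y_\tau=0}}{r_v(s_v|s^{v-1},y^v)\big|_{y_\tau=1}},\qquad L=\sum_{v\ge\tau}L_v.$$

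As a function of $s_v$, each $L_v$ is the log-ratio of two probability vectors. It therefore takes a non-positive value, and it vanishes if it is constant. Working backwards from $v=T$ gives:

$(\star)$ If $\sum_{v>\tau}L_v$ is constant on the continuations of $\bar s^\tau$, then each $L_v$ with $v>\tau$ vanishes on them.

Let $L_v^0$ be the same quantities, computed from the posteriors of the mapping that exchanges nothing. By assumption $L_t^0(\bar s^{t-1},\cdot)\ne0$. By $(\star)$, the sum $\sum_{v>\tau}L^0_v$ has oscillation $\omega>0$ on the continuations of $\bar s^\tau$. The number $\omega$ does not depend on $w$, and we choose $w<\omega/2$.

Let $\alpha$ and $\beta$ be the probabilities with which $W$ changes $0$ to $1$ and $1$ to $0$, given $\bar s^\tau$ and the fixed $x^{\tau-1}$. Since $W$ is online, they do not depend on the future. By (K1), on all continuations of $\bar s^\tau$,

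$$\alpha>0\Rightarrow L\ge w,\qquad\alpha<1\Rightarrow L\le w,\qquad\beta>0\Rightarrow L\le-w,\qquad\beta<1\Rightarrow L\ge-w.$$

Thus $\alpha\beta=0$, and by symmetry we may assume $\beta=0$. There are three cases.

*Case $\alpha=0$.* By (K2), $L_v=L_v^0$ for $v>\tau$. The bound $|L|\le w$ then contradicts $\omega>2w$.

*Case $0<\alpha<1$.* Here $L=w$, so $L_t(\bar s^{t-1},\cdot)=0$ by $(\star)$. By (K2), the posterior of $S_t$ given $y_\tau=0$ is its law given $x_\tau=0$. The posterior given $y_\tau=1$ is a mixture of the two laws, with positive weight on $x_\tau=1$. The two laws are therefore equal, a contradiction.

*Case $\alpha=1$.* The output $y_\tau=0$ has probability zero given $\bar s^\tau$ and the fixed $x^{\tau-1}$. Since $r_\tau>0$, (K2) shows that the same holds for every value of $s_\tau$. Hence $0$ is changed to $1$ for every $s_\tau$, and (K1) gives $L\ge w$ for all $s_\tau^T$. But we can choose $s_\tau,s_{\tau+1},\dots$ in turn so that every $L_v\le0$, a contradiction.

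This proves (2). Now condition on $s^{t-1}$. Taking $f$ to be the identity shows that the law of $S_t$ given $x^t$ is a vector $\pi_{x_t}$ depending only on $x_t$. If all the $\pi_x$ are equal, (D2) holds.

Otherwise, take $x,x'$ with $\pi_x\ne\pi_{x'}$, and let $f$ merge only these two symbols. By (2), the ratio $P(x|x^{t-1})/P(x'|x^{t-1})$ does not depend on $x^{t-1}$. Such pairs form a connected graph on $\mathcal X_t$. Hence $X_t$ is independent of $X^{t-1}$, and (D1) follows. ∎

### D. Proof of necessity for mutual information

We begin with three lemmas about a single release. Let $Q$ be a positive law of $(S,X)$, and put $U=Q(X=\cdot\,|S)$. A *one-step minimizer* minimizes $\mathbb E\,d(X,Y)+I(Y;S)$.

For $\eta\in(0,\infty)^{\mathcal X}$, let $M_\eta(u)=\max_x\eta_xu(x)$. Call $\eta$ *generic* if this maximum is attained at a unique symbol $x^*$ for each value of $U$. We regard $x^*$ as a function of $U$ or of $S$, and put $m_x=Q(x^*=x\,|\,X=x)$. Generic vectors form a dense open set.

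The first lemma is a finite form of the uniqueness of the spectral measure of a max-stable law [13].

**Lemma A.4.** *On any finite set of positive probability vectors, the functions $M_\eta$ span all functions.*

*Proof:* It suffices to show that if $\sum_ic_iM_\eta(u_i)=0$ for all $\eta$, with the $u_i$ distinct, then all $c_i=0$. Fix $x_0$ and differentiate in $\eta_{x_0}$ at a generic point with $\eta_{x_0}=1$. This gives

$$\sum_ic_iu_i(x_0)\,\mathbf 1\{u_i(x)/u_i(x_0)<1/\eta_x\ \ \forall x\ne x_0\}=0.$$

So a signed measure with masses $c_iu_i(x_0)$ at distinct points has distribution function zero almost everywhere. All its masses vanish. ∎

For generic $\eta$ and small $\gamma>0$, the *erasure mapping* outputs a new symbol $*$ with probability $\gamma\eta_X$ when $X=x^*(S)$. Otherwise it outputs $X$. Its output probabilities are

$$q(*|s)=\gamma M_\eta(U),\qquad q(x|s)=U(x)\big(1-\gamma\eta_x\mathbf 1\{x=x^*(s)\}\big),\tag{3}$$

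and we write $q(\cdot)$ for their averages over $S$.

**Lemma A.5.** *For small $\gamma$, the erasure mapping is a one-step minimizer for the costs*

$$d(x,x)=0,\qquad d(x,*)=-\log\frac{\gamma\eta_x\,q(x)}{(1-\gamma\eta_x)\,q(*)},$$

*with all other costs infinite. In (K1), erasing a symbol $x\ne x^*(s)$ is strictly worse than keeping it.*

*Proof:* Let $r$ be the posterior. The inequality $d(x,*)+\log r(s|*)\ge\log r(s|x)$ is equivalent to

$$M_\eta(U)\ge\eta_xU(x)\,\frac{1-\gamma\eta_x\mathbf 1\{x=x^*(s)\}}{1-\gamma\eta_x}.$$

This is an equality at $x=x^*(s)$. For small $\gamma$ it is strict at every other $x$. Apply Lemma A.3. ∎

Say that a one-step mapping *keeps all symbols* if it leaves each $x$ unchanged with positive probability under each $s$. Call two positive laws $Q,Q'$ *matched* if, for every distortion and every pair of one-step minimizers that keep all symbols, their posteriors satisfy

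$$\frac{r(s|x)}{r(s|x')}=\frac{r'(s|x)}{r'(s|x')}\qquad\text{for all }s\text{ and all }x,x'\in\mathcal X.\tag{4}$$

**Lemma A.6.** *Let $Q$ and $Q'$ be matched. Then either $X$ is independent of $S$ under both, or all of the following hold: $X$ has the same law under both, $U$ is the same non-constant function of $S$ under both, and $U$ has the same law under both.*

*Proof:* Copying $X$ shows that the ratios $Q(s|x)/Q(s|x')$ are the same for $Q'$. In particular, $X$ is independent of $S$ under both laws or under neither.

*Step 1.* Put $N(\theta)=\sum_s\max_x\theta_xQ(s|x)$, and define $N'$ likewise. We claim that $N=N'$. Otherwise, by symmetry and continuity, $N(\theta)>N'(\theta)$ for some $\theta$ such that $\eta_x=\theta_x/Q(x)$ is generic. Since $N(\theta)>N'(\theta)\ge\max_x\theta_x$, the function $x^*$ is not constant. Hence every $m_x<1$.

Take the erasure mapping for $Q$ and its costs. As $\gamma\to0$, we have $e^{-d(x,*)}\to\theta_x/N(\theta)$. For small $\gamma$, therefore,

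$$\sum_s\max_xe^{-d(x,*)}Q'(s|x)<1.$$

Choose a probability vector $r'(\cdot|*)$ that dominates these summands. Lemma A.3 then shows that copying $X$ is a minimizer for $Q'$. By (4), the ratio $r(s|x)/Q(s|x)$ does not depend on $x$. However,

$$\frac{r(s|x)}{Q(s|x)}=\frac{1-\gamma\eta_x\mathbf 1\{x=x^*(s)\}}{1-\gamma\eta_xm_x}$$

is below one at $x=x^*(s)$ and at least one elsewhere. This proves the claim, which extends to all $\theta\ge0$ by continuity.

*Step 2.* Take $a,a'$ such that $F(s)=Q(s|a)/Q(s|a')$ is not constant. Let $\phi>1$ be its maximum, attained on the set $\Sigma$. Put $m=Q(\Sigma|a)<1$ and $\lambda=Q(a)/Q(a')$. For $k$ slightly below $\phi$,

$$\sum_s\max\{Q(s|a),\,kQ(s|a')\}=k+(\phi-k)\,m/\phi.$$

So by Step 1, $m$ is the same for $Q'$, as are $F$, $\phi$ and $\Sigma$. We show that $\lambda$ is also the same.

Consider the mapping that changes $a$ to $a'$ with probability $\gamma$ when $S\in\Sigma$, and changes nothing else. Its posterior satisfies

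$$\frac{r(s|a)}{r(s|a')}=F(s)\,\frac{1+\gamma\lambda m}{1-\gamma m}\times\begin{cases}1,&s\notin\Sigma,\\[2pt] \dfrac{1-\gamma}{1+\gamma\lambda\phi},&s\in\Sigma.\end{cases}$$

Let $e^{w(\gamma)}$ be the value of this ratio on $\Sigma$. For small $\gamma$ it is the largest value. By Lemma A.3, the mapping is a minimizer when keeping a symbol is free, changing $a$ to $a'$ costs $w(\gamma)$, and all other changes are forbidden.

We have $w(0)=\log\phi$, and the derivative of $w$ at zero is $m(1+\lambda)-(1+\lambda\phi)<0$. The same holds for $Q'$, with $\lambda'=Q'(a)/Q'(a')$. Thus for each small $\gamma$ there is a $\gamma'$ giving the same cost for $Q'$, and $\gamma'\to0$ as $\gamma\to0$. Applying (4) off $\Sigma$ and on $\Sigma$ yields

$$\frac{\gamma(1+\lambda)}{1-\gamma m}=\frac{\gamma'(1+\lambda')}{1-\gamma'm},\qquad\frac{\gamma(1+\lambda\phi)}{1-\gamma}=\frac{\gamma'(1+\lambda'\phi)}{1-\gamma'}.$$

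Divide these identities and let $\gamma\to0$. We get $(1+\lambda\phi)/(1+\lambda)=(1+\lambda'\phi)/(1+\lambda')$, so $\lambda=\lambda'$.

*Step 3.* If $X$ is not independent of $S$, the pairs $a,a'$ of Step 2 form a connected graph on $\mathcal X$. Hence $Q(x)=Q'(x)$ for all $x$. By Bayes' rule, $U$ is the same function of $S$ under both laws. The identity $N=N'$ now says that every $M_\eta(U)$ has the same mean under both. Lemma A.4 completes the proof. ∎

The next lemma is where the online constraint enters. We add an output symbol and lower its cost until it begins to be used. An online mapping must decide to use it before seeing the future.

**Lemma A.7.** *Assume (L), and let all times before $\tau$ be silent. Write an output as $(a,y)$, with $a=y_\tau$ and $y=y_{\tau+1}^T$. Write $z=x_{\tau+1}^T$, and let $d(z,y)$ be the total cost after time $\tau$. Let $W$ be any minimizer, with posterior $r$.*

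*(i) Fix $a\ne a'$. Call $(s,z,y)$* regular *if both $(a,y)$ and $(a',y)$ have positive probability given $(s,z)$. Then $r(s|a,y)/r(s|a',y)$ is the same for all regular triples that share $s^\tau$.*

*(ii) Suppose that $W$ uses every output. Call $y$* strict *if, for some $(s,z)$, it is the unique minimizer of $d(z,\cdot)+\log r(s|a,\cdot)$ for every $a$. Then, for each $\theta\ge0$, the sum $\sum_s\max_a\theta_ar(s|a,y)$ is the same for all strict $y$.*

*Proof:* Fix $\theta\ge0$ with $\theta\neq0$. Add a symbol $\diamond$ at time $\tau$, with cost

$$d_\tau(x,\diamond)=\kappa+\min_a\{d_\tau(x,a)-\log\theta_a\}.\tag{5}$$

Let $V(\kappa)$ be the new minimum of $D+J_T$, and $V$ the old one. The function $V(\kappa)$ is continuous, non-decreasing and at most $V$. It tends to $-\infty$ as $\kappa\to-\infty$. For large $\kappa$ it equals $V$, as one sees by extending a maximizing decoder by uniform laws on the new outputs. Let $\kappa_0$ be the least value with $V(\kappa_0)=V$.

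Take $\kappa_n\uparrow\kappa_0$ with $\kappa_n<\kappa_0$, online minimizers $W_n$, and maximizing decoders $r_n$. Each $W_n$ uses $\diamond$. Pass to a subsequence on which the $W_n$ have a common support and the $r_n$ converge. By continuity, the limit is a maximizing decoder at $\kappa_0$. It is therefore positive, and (K1) holds for it on the common support.

The mapping $W$ is also a minimizer at $\kappa_0$. So the limit decoder satisfies (K1) for $W$ and agrees with $r$ on the outputs that $W$ uses. We denote it by $r$ as well. For every symbol $a$, including $\diamond$, put

$$\psi(a;s,z)=\min_y\{d(z,y)+\log r(s|a,y)\}.$$

Suppose that $W$ uses $(a,y)$ given $(s,z)$. By (K1), $y$ attains $\psi(a;s,z)$. Comparing with the outputs that begin with $\diamond$, and using (5), we obtain

$$\log\theta_a+\psi(a;s,z)\le\kappa_0+\psi(\diamond;s,z),\qquad\theta_ar(s|a,y)\le e^{\kappa_0}r(s|\diamond,y).\tag{6}$$

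By (K3), $W_n$ uses $\diamond$ under every $s$. Since $W_n$ is online, for each $s^\tau$ there is an $x^\tau$ at which $\diamond$ has positive probability *whatever the future is*. Let $b=b(s^\tau)$ attain the minimum in (5) at $x_\tau$. For every continuation $(s,z)$, some output $(\diamond,y^\dagger)$ lies in the common support at $(s,x^\tau,z)$. By (K1), $y^\dagger$ attains $\psi(\diamond;s,z)$, and

$$\kappa_0+\psi(\diamond;s,z)\le\log\theta_b+\psi(b;s,z).\tag{7}$$

For (i), let $\theta$ be supported on $\{a,a'\}$. By (6) and (7), the same symbol $b(s^\tau)$ maximizes $\theta_c\,r(s|c,y)$ over $c\in\{a,a'\}$ at every regular triple with prefix $s^\tau$. If two such triples had different ratios, a value of $\theta_{a'}/\theta_a$ strictly between those ratios would contradict this.

For (ii), (K3) shows that the second inequality in (6) holds for all $s,a,y$. Let $y$ be strict, with witness $(s,z)$. Apply that inequality to $(b,y^\dagger)$ and combine it with (7). It follows that $y^\dagger$ attains $\psi(b;s,z)$, so $y^\dagger=y$.

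Thus $W_n$ uses $(\diamond,y)$, and by (K3) it does so under every $s'$. At a point of the common support where this happens, let $b'$ attain the minimum in (5). Comparing $(\diamond,y)$ with $(b',y)$ in (K1) gives $e^{\kappa_0}r(s'|\diamond,y)\le\theta_{b'}r(s'|b',y)$. Together with (6), this shows that

$$\max_a\theta_ar(s'|a,y)=e^{\kappa_0}r(s'|\diamond,y)\qquad\text{for all }s'.$$

Summing over $s'$ gives $e^{\kappa_0}$, which does not depend on $y$. ∎

We now assume (L) and derive Condition Mut.

**Proof of (M1).** Copy time $\tau$ and silence all other times. By Lemma A.7(i), each ratio $P(s|X_\tau=a)/P(s|X_\tau=a')$ depends only on $s^\tau$. By Bayes' rule, so does $U_\tau$.

**Matched pairs.** Fix $\tau\le t$ and a set $A\subseteq\{\tau,\dots,T\}\setminus\{t\}$. Copy the times in $A$, put any distortion at time $t$, and silence the rest. Let $Q_{x_A}$ be the law of $(S,X_t)$ given $X_A=x_A$. Since

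$$I(Y^T;S)=I(X_A;S)+I(Y_t;S|X_A),$$

choosing a one-step minimizer for each $Q_{x_A}$ gives a minimizer. Lemma A.7(i) then shows that $Q_{x_A}$ and $Q_{x'_A}$ are matched in both of the following cases:

- (P1) $t=\tau$;
- (P2) $\tau\in A$, and $x_A$ and $x'_A$ differ only at $\tau$.

Indeed, if the two one-step minimizers keep all symbols, the relevant triples are regular, and the conclusion of Lemma A.7(i) rearranges to (4).

**Proof of (M2).** We prove the factorization for $P(x_\tau^T|s)$ by backward induction on $\tau$. It is trivial for $\tau=T$. Write $z=x_{\tau+1}^T$. By (P1) with $A=\{\tau+1,\dots,T\}$ and Lemma A.6, there are two possibilities.

In the first, $P(x_\tau|s,z)$ does not depend on $z$ and is not constant in $s$. It then equals $U_\tau(x_\tau)$, with $\tau\in R$, and the factorization extends.

In the second, $P(x_\tau|s,z)=P(x_\tau|z)$. Take $t\in R$ with $t>\tau$, and let $A=\{\tau,\dots,T\}\setminus\{t\}$. By the induction hypothesis, $Q_{x_A}(x_t|s)$ is proportional to $P(x_\tau|z)U_t(x_t)$. So $X_t$ is not independent of $S$ under $Q_{x_A}$. By (P2) and Lemma A.6, the law of $X_t$ given $x_A$ does not depend on $x_\tau$. Equivalently, $P(x_\tau|z)$ does not depend on $x_t$. As this holds for every such $t$, the factorization extends with $\tau\notin R$.

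**Proof of (M3).** We use induction on $|R|$, over all positive sources with property (L). The case $|R|\le1$ is trivial. Let $\tau=\min R$ and $R'=R\setminus\{\tau\}$.

*Step 1: $X_\tau$ and the $U_t$, $t\in R'$, are mutually independent.* Let $P_a$ be the source conditioned on $X_\tau=a$, with $\mathcal X_\tau$ reduced to $\{a\}$. It is positive, and it has property (L). To see the latter, take a distortion for $P_a$ and use the same costs for $P$, while forcing the output at time $\tau$ to include $X_\tau$. The objective splits over the values of $X_\tau$. An online minimizer for $P$ thus restricts to one for $P_a$.

By (M2), the emission laws of $P_a$ at times $t\ne\tau$ are the same functions $U_t$. By induction, they are independent under each $P_a$. By (P2) with $A=\{\tau\}$ and Lemma A.6, the law of each $U_t$, $t\in R'$, under $P_a$ does not depend on $a$. This proves Step 1.

*Step 2: $U_\tau$ is independent of $(U_t)_{t\in R'}$.* For $t\in R'$, call a generic vector $\eta_t$ *admissible* if $x_t^*$ is not constant and the numbers $p_{t,x}=\eta_{t,x}m_{t,x}$ are not all equal. The $m_{t,x}$ are locally constant in $\eta_t$ and are not all zero. So admissible vectors are dense among the generic vectors with non-constant $x_t^*$. Such vectors exist near $\eta_{t,x}=1/P(X_t=x)$, because

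$$\mathbb E\max_x\frac{U_t(x)}{P(X_t=x)}>1=\max_x\frac{\mathbb E\,U_t(x)}{P(X_t=x)}.$$

Fix admissible vectors and small $\gamma_t>0$. Copy time $\tau$, use the costs of Lemma A.5 at each $t\in R'$, and silence the other times. Apply the erasure mappings independently. By (M2) and Step 1, the outputs are independent both given $S$ and unconditionally. Hence

$$r(s|a,y)=P(s)\,\frac{U_\tau(a)}{P(X_\tau=a)}\prod_{t\in R'}\frac{q_t(y_t|s)}{q_t(y_t)}.$$

Condition (K1) separates over time, so this mapping is a minimizer by Lemma A.5. It uses every output.

Every $y$ without erasures is strict. As a witness, take $z_t=y_t$ and an $s$ with $x_t^*(s)\ne y_t$ for all $t\in R'$. Such an $s$ exists because the $x_t^*$ are independent and non-constant.

Fix any $\eta$, and put $M=M_\eta(U_\tau)$. Lemma A.7(ii), with $\theta_a=\eta_aP(X_\tau=a)$, gives

$$\mathbb E\Big[M\prod_{t\in R'}q_t(y_t|S)\Big]=c(\gamma)\prod_{t\in R'}P(X_t=y_t)\,(1-\gamma_tp_{t,y_t})\tag{8}$$

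for all $y$ without erasures, where $c(\gamma)$ is bounded and does not depend on $y$.

By (3), the left side of (8) is affine in each $\gamma_t$. So, with the other parameters fixed, $(1-\gamma_tp_{t,x})\,c(\gamma)$ is affine in $\gamma_t$ for every $x$. Subtracting two of these expressions with different $p_{t,x}$ shows that $\gamma_tc(\gamma)$ is affine in $\gamma_t$. Since $c$ is bounded as $\gamma_t\to0$, it does not depend on $\gamma_t$.

Thus $c$ is constant, and (8) is an identity of polynomials in $\gamma$. Summing the constant terms over $y$ gives $c=\mathbb EM$. Now compare the coefficients of $\prod_{t\in C}\gamma_t$ for $C\subseteq R'$, and sum over the $y_t$ with $t\in C$. We obtain

$$\mathbb E\Big[M\prod_{t\in R'}\varphi_t(U_t)\Big]=\mathbb EM\prod_{t\in R'}\mathbb E\,\varphi_t(U_t)\tag{9}$$

whenever each $\varphi_t$ is a coordinate function $u\mapsto u(x)$, or is $M_{\eta_t}$ with $\eta_t$ admissible.

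If $\eta_t$ is generic and $x_t^*$ is constant, then $M_{\eta_t}$ is a multiple of a coordinate function on the range of $U_t$. By density, (9) therefore holds with $\varphi_t=M_{\eta_t}$ for all $\eta_t$. By Lemma A.4, it holds for all functions $\varphi_t$, and with $M$ replaced by any function of $U_\tau$. This proves (M3).

With Lemma A.2, Sections C and D establish (c) $\Rightarrow$ (a) for positive sources, which completes the proof of Theorem III.1. ∎
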